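# Minimax Regret for Partial Monitoring: Generic Losses and the Instability of Exotic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exotic behaviour of Rustichini's regret found by Lattimore (2022) does not survive perturbation. Take any finite partial monitoring game and charge a fixed fee for each action. Unless the fees lie on one of finitely many hyperplanes, the minimax regret is $0$, $\Theta(n^{1/2})$ or $\Theta(n^{2/3})$, and a local observability condition decides which. We also determine how rare the exceptions are. When the signals have rank $r$, the loss matrices with any other rate have codimension at least $r$, and those with an exponent strictly between $1/2$ and $2/3$ have codimension at least four. Both bounds are attained by games with random signals.

## 1 Introduction

Under the standard regret a finite partial monitoring game is trivial, easy, hard or hopeless. The regret of Rustichini (1999) removes the hopeless class, and one might expect the other three to be all that remains. Lattimore (2022) refuted this with a game whose exponent is $4/7$, and conjectured an infinite list of further exponents.

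The losses in that game are carefully tuned, and we ask whether they have to be. Can an exotic rate persist when the losses are perturbed? There is reason to think so. Lattimore attributes the rate to policies that are optimal on several cells, and that feature can survive perturbation.

We prove that the answer is no, even for the simplest perturbation. Add a fee $c_a$ to every loss of action $a$. For every finite game and almost every fee vector, the minimax regret satisfies
$$\mathfrak R_n^\star\in\{0,\ \Theta(n^{1/2}),\ \Theta(n^{2/3})\}.$$
No logarithmic factors are hidden here. A game with exponent above $1/2$ becomes a $\Theta(n^{2/3})$ game under almost every sufficiently small fee vector. We then count the coincidences among the losses that an exotic rate requires. The exponent $4/7$ needs four, and four are enough.

**Setting.** A game has $k$ actions, $d$ outcomes, a loss matrix $\mathcal L\in\mathbb R^{k\times d}$ and, for each action $a$ and outcome $z$, a distribution $\mathcal S(a,z)$ on a finite signal set. Signals may be random, as in Lugosi et al. (2008). The finite games of Lattimore (2022) are those with deterministic signals. Losses and signals are extended linearly to distributions.

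The adversary fixes $x_1,\dots,x_n$ in the simplex $\mathcal K=\Delta_d$. In round $t$ the learner chooses a policy $\pi_t\in\Delta_k$ as a function of past actions and signals, samples $a_t\sim\pi_t$ and observes $\sigma_t\sim\mathcal S(a_t,x_t)$. Let
$$\mathcal V(\pi,x)=\max\{\mathcal L(\pi,y): y\in\mathcal K,\ \mathcal S(a,y)=\mathcal S(a,x)\text{ for all }a\},\qquad \mathcal V_\star(x)=\min_\pi\mathcal V(\pi,x).$$
The gap is $\Delta(\pi,x)=\mathcal V(\pi,x)-\mathcal V_\star(x)$, and $\pi$ is optimal at $x$ if its gap is zero. With $\bar x=\frac1n\sum_tx_t$, define
$$\mathfrak R_n=\mathbb E\Big[\sum_{t=1}^n\mathcal V(\pi_t,x_t)\Big]-n\mathcal V_\star(\bar x),\qquad \underline{\mathfrak R}_n=\mathbb E\Big[\sum_{t=1}^n\mathcal L(a_t,x_t)\Big]-n\mathcal V_\star(\bar x).$$
The first is the regret analysed by Lattimore (2022). The second charges the learner its actual losses, as Rustichini does. A star denotes the minimax value.

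**Important remark.** We have $\underline{\mathfrak R}^\star_n\le\mathfrak R_n^\star$. Our upper bounds are for the larger quantity and our lower bounds for the smaller, so every rate we prove holds for both.

**Related work.** The classification for the standard regret is due to Bartók et al. (2014). Lattimore and Szepesvári (2019) removed the remaining logarithm, and Kirschner et al. (2023) treat linear games. For Rustichini's regret, Lugosi et al. (2008) gave the first rates and Kwon and Perchet (2017) prove a general $O(n^{2/3})$ bound. Lattimore (2022) expresses the exponent through an information ratio, up to subpolynomial factors. We know of no earlier classification of generic games for this regret.

Two of our tools are borrowed. Lemma 6 is the information-theoretic method of Russo and Van Roy (2016), in the forms developed by Lattimore and Szepesvári (2019), Lattimore and György (2021) and Lattimore (2022). The idea that generic data remove ties is classical for linear programs and matrix games (Bohnenblust et al., 1950). The main new step is Lemma 8, which handles the non-convex sets on which a policy can be optimal.

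**Notation.** We write $\operatorname{ri}$ for relative interior, $\operatorname{spt}$ for support and $[x,y]$ for a segment. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend on the game. A set of matrices has codimension at least $j$ if it lies in a semialgebraic set of dimension at most $kd-j$.

We often use the bound of Hoffman (1952): the distance from $x$ to a nonempty polyhedron $\{y:My\le b\}$ is at most $C_M\|(Mx-b)_+\|$, where $C_M$ does not depend on $x$ or $b$.

**Properties of $\mathcal V$.** Let $W_a\subset\mathbb R^d$ be the span of the *signal probabilities* $z\mapsto\mathcal S(a,z)(\sigma)$ of action $a$. It contains $\mathbf 1$. Let $W_A=\sum_{a\in A}W_a$ and $W=W_{[k]}$. The *rank* of the signals is $r=\dim W$.

Both $\mathcal S(a,x)$ and $\mathcal V(\pi,x)$ depend only on the orthogonal projection of $x$ onto $W$. We identify $x$ with this projection, which ranges over a polytope $\mathcal Y$ of dimension $r-1$. Distances are measured by $\|x\|=\sum_a\|\mathcal S(a,x)\|_1$. Linear programming duality gives
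$$\mathcal V(\pi,x)=\min\{\langle w,x\rangle:(\pi,w)\in Q\},\qquad Q=\{(\pi,w)\in\Delta_k\times W:w\ge\mathcal L^\top\pi\}.$$
Let $(\pi^i,w^i)_{i=1}^m$ be the vertices of $Q$, so that $\mathcal V_\star(x)=\min_i\langle w^i,x\rangle$. The function $\mathcal V$ is concave in $x$, and convex and piecewise linear in $\pi$. Hoffman's bound, applied to the constraints in its definition, shows that it is Lipschitz in $x$ uniformly over $\pi$. Hence
$$|\Delta(\pi,x)-\Delta(\pi,y)|\lesssim\|x-y\|.\tag{1}$$

## 2 Cells, ties and the main theorem

A *cell* is a set $P=\{x\in\mathcal Y:\mathcal V_\star(x)=\langle w^i,x\rangle\}$ of dimension $r-1$, and we write $w_P=w^i$. The cells cover $\mathcal Y$. By a *face* we mean a nonempty intersection of cells, and a *facet* is a face of dimension $r-2$. A facet $F$ lies in exactly two cells $P$ and $P'$, one on each side of its hyperplane, so $\operatorname{ri}(F)\subset\operatorname{ri}(\mathcal Y)$. Its *normal* is $\nu_F=w_P-w_{P'}$.

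Call $(\pi,w)\in Q$ optimal at $x$ if $\langle w,x\rangle=\mathcal V_\star(x)$. The difference of the two sides is non-negative and linear on each cell. This gives the following fact, a version of which appears in Lattimore (2022).

**Fact 1.** *Let $C$ be a convex subset of a cell. A pair or policy that is optimal at one point of $\operatorname{ri}(C)$ is optimal on $C$, and a cell that meets $\operatorname{ri}(C)$ contains $C$.*

For a face $G$, let $\Phi(G)\subset Q$ be the set of pairs optimal on $G$, and let $A(G)$ be the union of the supports of their policies. A *tie* on $G$ is a vector $\rho-\rho'$ such that $(\rho,w),(\rho',w)\in\Phi(G)$ for the same $w$. A cell has a nonzero tie exactly when it has more than one optimal policy.

**Definition 2.** A game is *regular* if every cell has a unique optimal policy and all ties on facets are multiples of a single vector. In a regular game, a *wall* is a facet whose two cells have different optimal policies. A wall $F$ is *observable* if $\nu_F\in W_{A(F)}$.

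Games without nonzero ties are regular. We allow one direction of ties in order to get the exact codimension in Theorem 5.

**Theorem 3.** *The minimax regret of a regular game is*

- *(a) $0$ if there are no walls;*
- *(b) $\Theta(n^{1/2})$ if there are walls and all are observable;*
- *(c) $\Theta(n^{2/3})$ otherwise.*

Nothing is required of facets that are not walls. For this reason the theorem does not follow from the standard classification by treating the vertices of $Q$ as actions.

Given $c\in\mathbb R^k$, the game *with fees $c$* has losses $\mathcal L(a,z)+c_a$ and unchanged signals.

**Theorem 4 (main theorem).** *For every finite game there is a finite union $\mathcal H\subset\mathbb R^k$ of affine hyperplanes such that:*

- *(a) For $c\notin\mathcal H$ the game with fees $c$ is regular. Its minimax regret is therefore $0$, $\Theta(n^{1/2})$ or $\Theta(n^{2/3})$.*
- *(b) If $\mathfrak R_n^\star$ is not $O(n^{1/2})$ in the original game, then the minimax regret is $\Theta(n^{2/3})$ for all sufficiently small $c\notin\mathcal H$.*

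**Theorem 5.** *Fix signals of rank $r$.*

- *(a) The loss matrices whose minimax regret is none of $0$, $\Theta(n^{1/2})$ and $\Theta(n^{2/3})$ have codimension at least $r$.*
- *(b) Those whose minimax regret is neither $O(\sqrt{n\log n})$ nor $\Theta(n^{2/3})$ have codimension at least $\max(r,4)$.*

Section 6 shows that (a) is attained for every $r\ge2$, and that (b) is attained for $r=3$ by games with exponent $4/7$.

## 3 Upper bounds

A *prior* $\mu$ consists of weights $p\in\Delta_m$ and points $y_1,\dots,y_m\in\mathcal Y$, with mean $\bar y$. For a prior $\mu$ and a finite set $X\subset\mathcal Y$, let
$$\mathrm I(\pi,\mu)=\sum_a\pi(a)\sum_ip_i\operatorname{KL}(\mathcal S(a,y_i),\mathcal S(a,\bar y)),$$
$$\mathrm H(\pi,X)=\sum_a\pi(a)\max_{x,y\in X}\big\|\sqrt{\mathcal S(a,x)}-\sqrt{\mathcal S(a,y)}\big\|_2^2.$$
The next two lemmas hold in every game and are proved in Appendix A.

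**Lemma 6.** *Let $\alpha,\beta\ge0$.*

- *(a) If every prior has a policy with $\sum_ip_i\Delta(\pi,y_i)\le\alpha+\beta\,\mathrm I(\pi,\mu)$, then $\mathfrak R_n^\star\le\alpha n+\beta\log m$.*
- *(b) If every finite $X$ has a policy with $\max_{x\in X}\Delta(\pi,x)\le\alpha+\beta\,\mathrm H(\pi,X)$, then $\mathfrak R_n^\star\le\alpha n+2\beta m\log n+O(1)$.*

**Lemma 7.** *Let $F_1,\dots,F_q$ be facets, each having $\pi_+$ optimal on one of its cells and $\pi_-$ on the other. Suppose all their ties are multiples of one vector. Then some policy is optimal on all of them and has support $A(F_j)$ for some $j$. If all their ties are zero, $(\pi_++\pi_-)/2$ is such a policy.*

Suppose now that the game is regular. Let $\Omega$ be $\operatorname{ri}(\mathcal Y)$ with the walls removed. Two cells that meet an open ball in $\Omega$ are joined inside the ball by a segment in general position. This segment changes cell only through facets, none of which is a wall. Hence all cells containing a point $x\in\Omega$ have the same policy $\pi_\star(x)$, and $\pi_\star$ is locally constant on $\Omega$.

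A *region* is the union of all cells with a given policy. A *sheet* is the union of all walls with a given hyperplane and a given pair of policies. Neither need be convex. The key lemma says that a segment can move far from such a set only if it has a comparable displacement across some nearby wall.

**Lemma 8.** *There is a constant $K\ge1$ with the following property. Given $x,x'\in\mathcal Y$, let $s_F=|\langle\nu_F,x'-x\rangle|$ and*
$$D(x,x')=\max\{s_F: F\text{ is a wall and }\operatorname{dist}(F,[x,x'])\le Ks_F\},$$
*with $\max\emptyset=0$. Then for every region or sheet $B$ and all $p,q\in[x,x']$,*
$$\operatorname{dist}(q,B)\le K\max\{\operatorname{dist}(p,B),\,D(x,x')\}.$$

**Proof.** Fix $\delta>\max\{\operatorname{dist}(p,B),D(x,x')\}$ and choose $y\in B\cap\operatorname{ri}(\mathcal Y)$ with $\|y-p\|<\delta$. We slide $y$ towards $q$ without crossing a wall.

**Step 1: Choosing the path.** Call a wall *slow* if $s_F\le\delta$ and *fast* otherwise. For slow walls, $|\langle\nu_F,q-y\rangle|\lesssim\delta$. The polyhedron
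$$\{y'\in\mathcal Y:\langle\nu_F,y'-y\rangle=0\text{ for all slow }F\}$$
contains $y$. By Hoffman's bound it contains a point $y'$ with $\|y'-q\|\le K\delta$. This defines $K\ge1$, which can be chosen to depend only on $\mathcal Y$ and the finite set of vectors $w^i-w^j$.

Every point of $[y,y']$ is within $K\delta$ of $[x,x']$. A fast wall has $s_F>D(x,x')$, so its distance from $[x,x']$ exceeds $Ks_F>K\delta$. Thus $[y,y']$ misses every fast wall and is parallel to every slow wall.

**Step 2: The path stays in $B$.** Let $y''=(1-t)y+ty'$ with $t\in[0,1)$, so that $[y,y'']\subset\operatorname{ri}(\mathcal Y)$. For almost every small displacement $h$, the point $y+h$ lies on the hyperplane of no wall. Then $[y+h,y''+h]\subset\Omega$, and so
$$\pi_\star(y+h)=\pi_\star(y''+h).\tag{2}$$

A point of $\operatorname{ri}(\mathcal Y)$ lies in a region exactly when the region's policy occurs on open sets arbitrarily close to it. If $B$ is a region, (2) therefore gives $y''\in B$.

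A point of $\operatorname{ri}(\mathcal Y)$ lies in a sheet exactly when each of its neighbourhoods contains a ball, centred on the sheet's hyperplane, whose two halves carry the sheet's two policies almost everywhere. If $B$ is a sheet, a wall of $B$ through $y$ is slow, so translation by $y''-y$ preserves the hyperplane. Again (2) gives $y''\in B$.

Since $B$ is closed, $y'\in B$ and $\operatorname{dist}(q,B)\le K\delta$. ∎

**Proof (Theorem 3, upper bounds).** If there are no walls, one policy is optimal everywhere. Playing it gives $\mathfrak R_n=\sum_t\mathcal V_\star(x_t)-n\mathcal V_\star(\bar x)\le0$ by concavity.

For (c), mix a policy optimal at $\bar y$ with the uniform policy, giving the latter weight $\gamma=n^{-1/3}$. By (1) and Pinsker's inequality,
$$\sum_ip_i\Delta(\pi,y_i)\lesssim\gamma+\sqrt{\mathrm I(\pi,\mu)/\gamma}\lesssim\gamma+\gamma^{-2}\,\mathrm I(\pi,\mu).$$
Lemma 6(a) gives $O(n^{2/3})$.

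For (b), the walls of a sheet have proportional normals and are all observable. By Lemma 7, each sheet $B$ has a policy $\rho_B$ that is optimal on $B$ and for which these normals lie in $W_{\operatorname{spt}(\rho_B)}$. For a region $B$, let $\rho_B$ be its policy.

Given a prior, put $D_i=D(\bar y,y_i)$. If $D_i>0$, let $B_i$ be the sheet of a wall attaining the maximum. Otherwise let $B_i$ be a region containing $\bar y$. In both cases some point of $[\bar y,y_i]$ is within $KD_i$ of $B_i$. Applying Lemma 8 on $[\bar y,y_i]$ and then on $[\bar y,y_j]$ gives
$$\operatorname{dist}(\bar y,B_i)\le K^2D_i,\qquad \operatorname{dist}(y_j,B_i)\le K^3(D_i+D_j).$$
By (1), $\Delta(\rho_{B_i},y_j)\lesssim D_i+D_j$. The choice of $\rho_{B_i}$ and Pinsker's inequality give
$$D_i^2\lesssim\sum_a\rho_{B_i}(a)\operatorname{KL}(\mathcal S(a,y_i),\mathcal S(a,\bar y)).$$
Let $\pi=\sum_ip_i\rho_{B_i}$. By convexity of the gap and Cauchy–Schwarz,
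$$\sum_jp_j\Delta(\pi,y_j)\lesssim\sum_ip_iD_i\le\Big(m\sum_ip_i^2D_i^2\Big)^{1/2}\lesssim\sqrt{\mathrm I(\pi,\mu)}\le n^{-1/2}+n^{1/2}\,\mathrm I(\pi,\mu).$$
Lemma 6(a) completes the proof. ∎

## 4 Lower bounds

Fix a learner. Let $\mathbb P_x$ be the law of the history when $x_t=x$ for all $t$, and let $\bar\pi_x$ be the expected action frequencies under $\mathbb P_x$. The adversary may replace $x$ by any distribution with the same signals without changing $\bar\pi_x$. The learner's worst-case regret therefore satisfies
$$\sup\underline{\mathfrak R}_n\ge n\Delta(\bar\pi_x,x)\ge0\qquad\text{for all }x\in\mathcal Y.\tag{3}$$

For a face $G$, let $W_G^+$ be the span of $W_{A(G)}$ and all signal probabilities, of any action, that vanish on $G$. When $G$ meets $\operatorname{ri}(\mathcal Y)$, such probabilities vanish identically and $W_G^+=W_{A(G)}$.

**Lemma 9.** *In any game, let $G$ be a face and let $y_1,\dots,y_q$ lie in cells containing $G$. Suppose no policy is optimal at all the $y_i$.*

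- *(a) If $G$ meets $\operatorname{ri}(\mathcal Y)$, then $\underline{\mathfrak R}_n^\star=\Omega(n^{1/2})$.*
- *(b) If all differences $y_i-y_j$ are orthogonal to $W_G^+$, then $\underline{\mathfrak R}_n^\star=\Omega(n^{2/3})$.*

**Proof.** Fix $o\in\operatorname{ri}(G)$. Let $E=[k]\setminus A(G)$ and $o_i=(1-\epsilon)o+\epsilon y_i$ with $\epsilon\le1/2$. Write $\bar\pi_i=\bar\pi_{o_i}$.

**Step 1: Gaps.** The function $\Delta(\cdot,o)$ is convex and piecewise linear, and vanishes only at policies with $\pi(E)=0$. By Hoffman's bound, $\Delta(\pi,o)\gtrsim\pi(E)$. Since $\Delta(\pi,\cdot)$ is concave on each cell,
$$\Delta(\pi,o_i)\gtrsim\pi(E)+\epsilon\Delta(\pi,y_i).\tag{4}$$
By compactness there is an $\eta>0$ such that $\max_i\Delta(\rho_i,y_i)\ge\eta$ for any policies with $\max_i\|\rho_i-\rho_1\|_1\le\eta$. By Pinsker's inequality, (3) and (4), the regret is $\gtrsim n\epsilon$ provided that
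$$\max_i\operatorname{KL}(\mathbb P_{o_1},\mathbb P_{o_i})\le\eta^2/2.\tag{5}$$

**Step 2: Relative entropy.** Under either hypothesis, a signal with probability zero at $o$ has the same probability at every $o_i$. Bounding relative entropy by the $\chi^2$-divergence gives $\operatorname{KL}(\mathcal S(a,o_1),\mathcal S(a,o_i))\lesssim\epsilon^2$. By the chain rule, (5) holds when $\epsilon$ is a small multiple of $n^{-1/2}$. This proves (a).

In (b), only actions in $E$ contribute, so the left side of (5) is $\lesssim\epsilon^2n\bar\pi_1(E)$. If $\bar\pi_1(E)\ge n^{-1/3}$, then (3) and (4) already give the claim. Otherwise (5) holds when $\epsilon$ is a small multiple of $n^{-1/3}$. ∎

**Proof (Theorem 3, lower bounds).** Part (a) follows from (3). Let $F$ be a wall and $o\in\operatorname{ri}(F)$. Choose a short $v\in W$ with $v\perp\mathbf 1$ and $\langle\nu_F,v\rangle\neq0$. The points $o\pm v$ are interior to the two cells of $F$ and have no common optimal policy, so Lemma 9(a) applies. If $F$ is not observable, we can take $v\perp W_{A(F)}$, and Lemma 9(b) applies. ∎

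## 5 Generic games

**Proof (Theorem 4).** Fees add $\langle c,\pi\rangle$ to $\mathcal V(\pi,x)$ and replace $Q$ by its image under the shear
$$(\pi,w)\mapsto(\pi,w+\langle c,\pi\rangle\mathbf 1).$$

**Step 1: Removing the ties.** Consider the faces $\Phi$ of the polyhedron $Q$ whose direction space contains a vector $(\kappa,\theta\mathbf 1)$ with $\kappa\ne0$. Fix one such vector for each $\Phi$, and let $\mathcal H$ be the union of the hyperplanes $\{c:\langle c,\kappa\rangle+\theta=0\}$.

Suppose the game with fees $c$ has a nonzero tie. Then for some $x$ the minimisers of $\langle w,x\rangle+\langle c,\pi\rangle$ over $Q$ form one of these faces. The objective is constant on that face, so the vector chosen for it satisfies $\langle c,\kappa\rangle+\theta=0$. Hence $c\in\mathcal H$, which proves (a).

**Step 2: Uniformity.** For $c\notin\mathcal H$, the constant in the upper bound of Theorem 3(b) does not depend on $c$, because none of its ingredients does:

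- The number $m$ and the Lipschitz constant of $\mathcal V$ are unchanged by fees.
- Each normal is some $w^i-w^j$ plus a multiple of $\mathbf 1$, and $\mathbf 1$ vanishes on differences of points of $\mathcal Y$.
- There are no nonzero ties, so every $\rho_B$ can be taken from the fixed finite set $\{(\pi^i+\pi^j)/2\}$.

If (b) fails, there are fees outside $\mathcal H$ tending to zero, all with $\mathfrak R_n^\star\le C\sqrt n$ for the same $C$. Fees change the regret by at most $2n\|c\|_\infty$. Taking the limit for each fixed $n$ shows that the original game has $\mathfrak R_n^\star\le C\sqrt n$, a contradiction. ∎

To prove Theorem 5 we count the equations that a tie imposes. A *coincidence of order $g$* is a nonzero $\kappa\in\mathbb R^k$ with $\langle\kappa,\mathbf 1\rangle=0$ such that $\mathcal L^\top\kappa$ has at least $|\operatorname{spt}(\kappa)|-2+g$ zero entries. For example, two rows that agree in $g$ columns give a coincidence of order $g$.

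**Lemma 10.**

- *(a) Every tie on a face of dimension $g-1$ is a linear combination of coincidences of order $g$.*
- *(b) The matrices having linearly independent coincidences of orders $g_1,\dots,g_j$ have codimension at least $g_1+\dots+g_j$.*

**Proof.** For (a), let $G$ be the face. Let $T$ be the set of outcomes $z$ with $w_z=(\mathcal L^\top\pi)_z$ for all $(\pi,w)\in\Phi(G)$. Define $\Gamma\kappa=(\mathcal L^\top\kappa)|_T$ on vectors that are supported in $A(G)$ and sum to zero. Ties on $G$ lie in $\ker\Gamma$.

For $x\in G$, the minimax theorem gives a $y\in\mathcal K$ that projects to $x$ and has $\min_a\mathcal L(a,y)=\mathcal V_\star(x)$. For every $(\pi,w)\in\Phi(G)$,
$$\mathcal V_\star(x)=\langle w,y\rangle\ge\mathcal L(\pi,y)\ge\mathcal V_\star(x).$$
Hence $y$ is supported in $T$, and $\mathcal L(a,y)$ is the same for all $a\in A(G)$. So $y$ is orthogonal to the image of $\Gamma$. These vectors $y$ span at least $g$ dimensions because their projections do. Therefore $\operatorname{rank}\Gamma\le|T|-g$.

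The kernel of $\Gamma$ is spanned by its nonzero vectors of minimal support. If $\kappa$ is one of these, the restriction of $\Gamma$ to vectors supported in $\operatorname{spt}(\kappa)$ has a one-dimensional kernel. Thus $|\operatorname{spt}(\kappa)|-2\le|T|-g$, as required.

For (b), fix the supports and the zero entries, for which there are finitely many choices. Up to scaling, $\kappa_i$ has $|\operatorname{spt}(\kappa_i)|-2$ free parameters. It imposes at least $|\operatorname{spt}(\kappa_i)|-2+g_i$ linear equations on $\mathcal L$, and all these equations are independent when the $\kappa_i$ are. The semialgebraic set of tuples $(\kappa_1,\dots,\kappa_j,\mathcal L)$ with normalised $\kappa_i$ therefore has dimension at most $kd-\sum_ig_i$. Projection does not increase dimension. ∎

Small ranks need a separate argument, given in Appendix B.

**Proposition 11.** *Suppose that $r\le2$, or that $r=3$ and all ties on all faces are multiples of one vector. Then the minimax regret is $O(\sqrt{n\log n})$ or $\Theta(n^{2/3})$.*

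**Proof (Theorem 5).** If $r=1$, then $\mathcal Y$ is a point and the minimax regret is zero. Let $r\ge2$. A game in either exceptional set is not regular, by Theorem 3. By Lemma 10(a), it has a coincidence of order $r$ or two independent coincidences of order $r-1$. Since $2(r-1)\ge r$, Lemma 10(b) proves (a).

For (b), part (a) and Proposition 11 leave only $r=3$. Two independent coincidences of order two give codimension four. Otherwise there is a coincidence of order three. By Proposition 11 the ties span at least two dimensions, so there is also an independent coincidence of order one. The total is again four. ∎

## 6 Exotic games of minimal codimension

In both constructions the maximiser in the definition of $\mathcal V(\pi,x)$ does not depend on $\pi$. The gap is then linear in $\pi$.

**Theorem 12.** *For every $r\ge2$ there are signals of rank $r$ and a manifold of loss matrices of codimension $r$ on which the minimax regret is $\Omega(1)$ and $O(\log n)$.*

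**Proof.** There are two actions, with identical signals. Outcome $z\in\{0,1,2,3\}$ emits *heads* with probability $z/3$ and *tails* otherwise. Each of $r-2$ further outcomes emits a symbol of its own. Take any matrix sufficiently close to
$$\begin{bmatrix}1&3&3&0&0&\cdots&0\\0&3&3&1&0&\cdots&0\end{bmatrix}$$
whose rows agree except at outcomes $0$ and $3$. This imposes $r$ linear equations.

Let $p$ and $q$ be the probabilities of heads and tails. Both rows are strictly concave on $\{0,1,2,3\}$, so the worst-case distribution uses at most two of these outcomes, and they are consecutive. It puts mass $(q-2p)_+$ on outcome $0$ and $(p-2q)_+$ on outcome $3$. Hence
$$\Delta(1,x)\asymp(q-2p)_+,\qquad\Delta(2,x)\asymp(p-2q)_+.$$
The first round costs a positive constant against either outcome $0$ or outcome $3$, so (3) gives the lower bound.

If neither action is optimal on all of $X$, then $X$ has a point with $q>2p$ and a point with $p>2q$. The corresponding vectors $(\sqrt p,\sqrt q)$ are separated by a fixed angle. For every $x\in X$ it follows that $\mathrm H(1,X)\gtrsim p(x)+q(x)\gtrsim\Delta(1,x)$. Apply Lemma 6(b) with $\alpha=0$. ∎

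**Theorem 13.** *There are signals of rank three and a manifold of loss matrices of codimension four on which the minimax regret is $\Omega(n^{4/7})$ and $O(n^{4/7}\log n)$.*

**Proof.** The two scales in the argument are those of Lattimore (2022), but the game is smaller.

**Step 1: Constructing the game.** The five outcomes are the points $(0,0)$, $(1,1)$, $(-1,1)$, $(1,0)$ and $(-1,0)$, in this order. Write $(u,v)$ for the mean outcome. Actions 1 and 2 reveal nothing. Action 3 shows a coin of bias $1/2+u/4$, and action 4 shows a coin of bias $1/2+v/4$. Take any matrix sufficiently close to
$$\begin{bmatrix}2&0&0&0&1\\2&0&0&1&0\\2&1&1&1&1\\3&1&1&1&1\end{bmatrix}$$
that satisfies the four equations
$$\mathcal L_{11}=\mathcal L_{21}=\mathcal L_{31},\qquad\mathcal L_{12}=\mathcal L_{22},\qquad\mathcal L_{13}=\mathcal L_{23}.$$

The function $\mathcal V(\pi,\cdot)$ is the concave envelope of the five losses on $[-1,1]\times[0,1]$. Cut this rectangle into three triangles along $v=|u|$. The linear interpolation of a row $\ell$ on these triangles is concave when
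$$\ell_1+\tfrac12(\ell_2-\ell_3)\ge\ell_4\qquad\text{and}\qquad\ell_1+\tfrac12(\ell_3-\ell_2)\ge\ell_5.$$
Every row satisfies both inequalities, so this interpolation is the envelope for every policy. Therefore
$$\Delta(1,x)\asymp(-u-v)_+,\quad\Delta(2,x)\asymp(u-v)_+,\quad\Delta(3,x)\asymp\max(|u|,v),\quad\Delta(4,x)\asymp1.$$
Let $\delta=n^{-2/7}$ and $\epsilon=n^{-3/7}$.

**Step 2: Lower bound.** Suppose a learner has worst-case regret $R$. By (3), at $(0,\delta)$ it plays action 3 at most $O(R/\delta)$ times and action 4 at most $O(R)$ times in expectation. Hence
$$\operatorname{KL}(\mathbb P_{(0,\delta)},\mathbb P_{(\pm\epsilon,0)})\lesssim R\epsilon^2/\delta+R\delta^2=2Rn^{-4/7}.$$
Either $R\gtrsim n^{4/7}$, or the expected frequencies of action 1 at $(\epsilon,0)$ and $(-\epsilon,0)$ differ by at most $1/2$. Every other action has gap $\gtrsim\epsilon$ at the first point, and action 1 has gap $\gtrsim\epsilon$ at the second. So in the latter case too, $R\gtrsim n\epsilon=n^{4/7}$.

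**Step 3: Upper bound.** Let $s_u$ and $s_v$ be the ranges of $u$ and $v$ on a finite set $X$. We may assume that neither action 1 nor action 2 is optimal on all of $X$. Then $X$ has a point with $u>v$ and a point with $u<-v$. It follows that $|u|\le s_u$ and $v\le s_u+s_v$ on $X$.

- If $s_v\ge\delta$, action 4 has gap $\lesssim1\le n^{4/7}s_v^2\lesssim n^{4/7}\mathrm H(4,X)$.
- If $s_v<\delta$ and $s_u\ge\epsilon$, action 3 has gap $\lesssim s_u+\delta\le2n^{4/7}s_u^2\lesssim n^{4/7}\mathrm H(3,X)$.
- If $s_u<\epsilon$, action 1 has gap $\lesssim\epsilon$.

Apply Lemma 6(b) with $\alpha\asymp\epsilon$ and $\beta\asymp n^{4/7}$. ∎

## 7 Discussion

A policy that is optimal on several cells is not enough to produce an exotic rate. There must also be distinct policies that tie exactly, and generic fees break such ties.

**Classification of typical games.** For almost every loss matrix, a wall is observable exactly when $W_{A(F)}=W$. To see this, add vectors $g_a\in W$ to the rows. The difference $w^i-w^j$ moves by $\sum_a(\pi^i(a)-\pi^j(a))g_a$. When $\pi^i\ne\pi^j$, it therefore avoids every proper subspace of the form $W_A$ for almost every $(g_a)$. Fubini's theorem gives the claim. Thus a typical non-trivial game is easy exactly when, on every wall, the optimal actions reveal everything that can be revealed.

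**Other questions.** The examples in Section 6 use random signals. Theorem 5 also holds for deterministic signals, but we do not know whether it is tight for them. Nor do we know the smallest codimension of the exponents $2^i/(2^{i+1}-1)$ with $i\ge3$ in Lattimore's list. Finally, we have not bounded our constants in terms of the size of the game, as a smoothed analysis would require.

## Appendix A. Technical lemmas

**Proof (Lemma 6).**

**Step 1: Minimax duality.** Represent a learner by the products $\prod_{s\le t}\pi_s(a_s)$ along all histories. These vectors form a compact convex set. The formula for $\mathcal V(\cdot,x)$ extends to a convex, positively homogeneous function on $\mathbb R^k$, so $\mathfrak R_n$ is convex and continuous in this representation. By the minimax theorem (Fan, 1953), it suffices to bound the expected regret when $(x_t)$ has a known, finitely supported law.

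**Step 2: Part (a).** Let $M\in[m]$ minimise $\langle w^i,\bar x\rangle$. The regret is $\mathbb E\sum_t(\mathcal V(\pi_t,x_t)-\langle w^M,x_t\rangle)$. Given the history before round $t$, let $p_i$ be the probability that $M=i$, and let $y_i$ be the mean of $x_t$ given also $M=i$. Call this prior $\mu_t$, and play the policy that the hypothesis provides for it.

Since $\mathcal V(\pi_t,\cdot)$ is concave and $\langle w^i,y_i\rangle\ge\mathcal V_\star(y_i)$, the conditional regret of the round is at most $\sum_ip_i\Delta(\pi_t,y_i)$. The quantity $\mathrm I(\pi_t,\mu_t)$ is the conditional mutual information between $M$ and $(a_t,\sigma_t)$. Its expected sum is at most $\log m$.

**Step 3: Part (b).** With probability $1/n$, independently of everything else, replace $M$ by a uniform index. This changes the expression for the regret by at most $2\max_i\|w^i\|_\infty$ and ensures that $p_i\ge1/(mn)$ throughout. Define $p_i$ and $y_i$ as before, and play the policy provided for $X=\{y_1,\dots,y_m\}$.

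The potential $-\sum_i\log p_i$ stays in an interval of length $m\log n$. By Bayes' rule its expected increment is
$$\sum_a\pi_t(a)\sum_i\operatorname{KL}(\mathcal S(a,\bar y),\mathcal S(a,y_i))\ge\tfrac12\mathrm H(\pi_t,X).$$
The inequality uses $\operatorname{KL}(P,P')\ge\|\sqrt P-\sqrt{P'}\|_2^2$ and the triangle inequality. Summing over the rounds proves (b). ∎

**Lemma 14.** *Let $G$ be a face, and for each cell $P\supset G$ let $\pi_P$ be optimal on $P$. Every policy optimal on $G$ is a convex combination of the $\pi_P$ plus a tie on $G$.*

**Proof.** Let $(\rho,w)\in\Phi(G)$. On $\mathcal Y$ we have $\langle w,x\rangle\ge\min_P\langle w_P,x\rangle$, where $P$ ranges over all cells. By the minimax theorem, $w\ge\sum_P\lambda_Pw_P$ for some probability vector $\lambda$. Evaluating on $G$ shows that $\lambda_P>0$ only when $P\supset G$.

For these cells, $(\pi_P,w_P)\in Q$ by Fact 1. Hence $(\sum_P\lambda_P\pi_P,w)$ lies in $Q$, and therefore in $\Phi(G)$. ∎

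**Proof (Lemma 7).** Let $\pi_0=(\pi_++\pi_-)/2$, which is optimal on every $F_j$. If $\operatorname{spt}(\pi_0)=A(F_j)$ for some $j$, we are done. By Lemma 14, this holds when all ties are zero.

Otherwise let $\kappa$ span the ties. By Lemma 14, each policy optimal on $F_j$ is a point of $[\pi_+,\pi_-]$ plus some $s\kappa$. For every $j$, one of these policies uses an action outside $\operatorname{spt}(\pi_0)$. Then $s\kappa$ is non-negative and nonzero outside that support, so $s$ has the same sign for all $j$. Assume it is positive.

Mixing with $\pi_+$ and $\pi_-$ shows that $\pi_0+\epsilon\kappa$ is optimal on every $F_j$ for small $\epsilon>0$. Its support is $\operatorname{spt}(\pi_0)\cup\operatorname{spt}(\kappa)=A(F_j)$. ∎

## Appendix B. Proof of Proposition 11

The $O(n^{2/3})$ bound in Section 3 did not use regularity. By Lemma 9(b), we may therefore assume the following.

> $(\ast)$ For every face $G$, finitely many points that lie in cells containing $G$, and whose differences are orthogonal to $W_G^+$, have a common optimal policy.

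By Lemma 6(b), it suffices to find for every finite $X\subset\mathcal Y$ a policy with
$$\max_{x\in X}\Delta(\pi,x)^2\lesssim\mathrm H(\pi,X).\tag{6}$$

**Step 1: Localisation.** Let $t$ be the diameter of $X$. If the cells meeting $X$ have empty intersection, then $t\gtrsim1$ by compactness, and the uniform policy satisfies (6).

Otherwise let $G$ be their intersection. By Hoffman's bound, $X$ lies within $O(t)$ of $G$. Let $\mathcal C$ be the set of cells containing $G$. Fix $o\in\operatorname{ri}(G)$ and a policy $\rho_G$ that is optimal on $G$ and has support $A(G)$. There are finitely many faces, so constants may depend on $G$.

**Step 2: The extreme cases.** If $W_G^+=\mathbb R\mathbf 1$, apply $(\ast)$ to one interior point of each cell in $\mathcal C$. The resulting policy is optimal on all of $X$.

If $W_G^+=W$, mix $\rho_G$ with the uniform policy, giving the latter weight $\min(t,1/2)$. The gap on $X$ is $O(t)$. One of the signal probabilities spanning $W_G^+$ varies by $\gtrsim t$ on $X$. If it belongs to an action in $A(G)$, then $\mathrm H\gtrsim t^2$. Otherwise it vanishes on $G$ and is $O(t)$ on $X$, so its square root varies by $\gtrsim\sqrt t$. Its action has probability $\gtrsim t$, and again $\mathrm H\gtrsim t^2$.

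**Step 3: Reduction to a line.** In the remaining case $r=3$, and $W_G^+$ is spanned by $\mathbf 1$ and a linear function $u$ with $u(o)=0$. The cells in $\mathcal C$ that meet $\{u>0\}$ have interior points with a common value of $u$, found by moving towards $o$. By $(\ast)$ these cells share an optimal policy $\pi_+$. Define $\pi_-$ in the same way for $\{u<0\}$.

We may assume that no policy is optimal on all of $\mathcal C$. Then $u$ takes both signs and $\pi_+\ne\pi_-$. A signal probability vanishing on $G$ is a non-negative function and a multiple of $u$, so it is zero. Hence $W_{A(G)}=\operatorname{span}(\mathbf 1,u)$. Call an action *informative* if $W_a\ne\mathbb R\mathbf 1$. The set $A(G)$ contains an informative action, and each such action in $A(G)$ has $u\in W_a$.

If $u\ge0$ on $X$, each point of $X$ lies in a cell meeting $\{u>0\}$, and this cell is in $\mathcal C$. So $\pi_+$ is optimal on $X$. The case $u\le0$ is symmetric.

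Otherwise $|u|\le s$ on $X$, where $s$ is the range of $u$ on $X$. By Hoffman's bound, $X$ lies within $O(s)$ of
$$\Lambda=\{u=0\}\cap\bigcup_{P\in\mathcal C}P.$$
Any fixed policy that is optimal on $\Lambda$ and uses an informative action then satisfies (6). By Fact 1, optimality on $\Lambda$ follows from optimality on $\{u=0\}$ near $o$.

**Step 4: Finding the policy.** By continuity, both $\pi_+$ and $\pi_-$ are optimal on $\{u=0\}$ near $o$. We are done if either uses an informative action, so suppose neither does.

By Lemma 14, $\rho_G$ is a point of $[\pi_+,\pi_-]$ plus a tie $\kappa$. This tie is nonzero on an informative action, so $\pi_+-\pi_-\notin\mathbb R\kappa$. By assumption, every tie lies in $\mathbb R\kappa$.

A cell of $\mathcal C$ meeting $\{u>0\}$ and one meeting $\{u<0\}$ cannot share an optimal policy $\pi$, since $\pi-\pi_+$ and $\pi-\pi_-$ would both be ties. In particular, no cell in $\mathcal C$ meets both sides. Near $o$, the line $\{u=0\}$ is therefore covered by facets, each with $\pi_+$ optimal on one side and $\pi_-$ on the other.

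The two cells of such a facet $F$ have no common optimal policy. By $(\ast)$ we have $W_{A(F)}=W_F^+\neq\mathbb R\mathbf 1$, so $A(F)$ contains an informative action. Lemma 7 now gives a policy that is optimal on all these facets and uses an informative action. ∎
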